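\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,algorithm}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ed}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Evt}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Provably Fast Rates for Imitating Stochastic Softmax Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation learning is used to train robots, driving systems and language models. The expert is often stochastic, and is commonly modeled as a softmax over $d$ features. With $n$ demonstrations, the best known regret bound for such experts is of order $\sqrt{d/n}$, and an expected regret of order $1/n$ has been known only in the tabular case. We give an efficient algorithm whose regret, for any fixed unknown reward, is $\tilde O(1/\sqrt n+\Gamma d/n)$ with high probability and $\tilde O(\Gamma d/n)$ in expectation. Here $\Gamma=\min\{\sqrt d,B^5\}$, and $B$ bounds the log-odds between actions. Nothing is assumed about the dynamics or the feature covariance, and the horizon enters only through logarithms. For bounded $B$, both bounds are minimax optimal up to logarithmic factors. We also show that maximum likelihood cannot attain these rates, and that no algorithm attains their analogue for general finite policy classes. The analysis rests on a finite-sample normality result, applied in the single direction determined by the reward.
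\end{abstract}

\section{Introduction}

Imitation learning goes back at least to neural networks trained to steer a vehicle from examples \citep{pomerleau}. The same recipe is now used for robots and language models: collect demonstrations, fit a policy that predicts the expert's next action, and deploy it. In many applications the expert is stochastic. A writer, or a large model being distilled into a smaller one, does not continue a sentence in the same way every time. The fitted policy is then judged by a reward, such as a benchmark score, that the learner never observes.

We study this problem for softmax experts. The learner sees $n$ trajectories of length $H$, generated in an unknown environment by a policy $\pi^*(a\mid s)\propto\exp(\phi(s,a)'\theta^*)$ with known features $\phi(s,a)\in\R^d$. It must return a policy whose expected reward is nearly that of the expert. With one step and two actions, the model is logistic regression. When states are strings of tokens, it is an autoregressive model with a linear output layer on a frozen representation.

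The standard algorithm is maximum likelihood, also called behavior cloning. The analysis of \citet{foster} gives it a regret of $\tilde O(\sigma\sqrt{d/n}+d/n)$ for returns in $[0,1]$, where $\sigma^2$ is a variance parameter of the expert. They also show that a $1/\sqrt n$ term must occur with constant probability. In tabular problems, on the other hand, the \emph{expected} regret decays as $1/n$ even for stochastic experts \citep{raj20}. \citet{foster} suggest that this is special to the tabular setting, where the expert can be estimated without bias. This leaves two questions. Must the dimension multiply the $1/\sqrt n$ term? And is a $1/n$ rate in expectation possible with function approximation?

\paragraph{Our Contributions}
We answer both questions. Our algorithm, Sup-Clone, has regret $\tilde O(\sigma/\sqrt n+\Gamma d/n)$ with high probability and $\tilde O(\Gamma d/n)$ in expectation, where $\Gamma=\min\{\sqrt d,B^5\}$. For bounded log-odds, the number of demonstrations needed for regret $\epsilon$ thus falls from $\tilde O(d\sigma^2/\epsilon^2+d/\epsilon)$ to $\tilde O(\sigma^2/\epsilon^2+d/\epsilon)$, and we prove that both terms are necessary. For unbounded log-odds the leading term remains optimal, but our bounds on the $1/n$ term differ by a factor of up to $\sqrt d$. We further show that maximum likelihood can have expected regret $\Omega(\sqrt{d/n})$. For a general finite class $\Pi$, every learner can be forced to have expected regret $\Omega(\sqrt{\log|\Pi|/n})$. So the fast rate extends from tabular to softmax experts, but not to all classes.

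The key idea is taken from the work of \citet{llz} on generalized linear bandits. They observed that a confidence ball for $\theta^*$ wastes a factor $\sqrt d$ when only a few directions matter. They recovered this factor with a finite-sample normality theorem, applied to samples that are sorted into stages. In imitation learning, a fixed reward determines just one direction. The obstacle is that normality needs a well-conditioned design, which a learner that only watches cannot create by exploring. We instead cut each trajectory into stages, and prove that normality holds within each stage.

\paragraph{Related Work}
Classical analyses reduce imitation to supervised learning \citep{ross}. \citet{raj20} prove an expected regret of $\tilde O(|\mathcal S|H^2/n)$ for tabular problems with state set $\mathcal S$ and returns in $[0,H]$. \citet{raj21} obtain a $1/n$ rate for linear experts that are deterministic. \citet{foster} remove the horizon dependence by controlling the Hellinger distance between trajectory laws, and \citet{rohatgi} study misspecification and computation, including for autoregressive linear models. A Hellinger bound controls all rewards at once, so it plays the role of the confidence ball. To our knowledge, no earlier bound for stochastic softmax experts improves on $\sqrt{d/n}$ uniformly over environments.

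In statistics, it is classical that a smooth functional of a regular estimator has asymptotic variance that does not grow with the dimension, and \citet{bickel} study estimators that are accurate for many functionals. Finite-sample versions place conditions on the design or the information matrix \citep{llz,jun,lin}, and \citet{mason} point to the bias of maximum likelihood as an obstacle. Several of our ingredients have precedents. Sorting samples into stages by confidence width is due to \citet{auer}. One-step correction of a pilot estimate is classical \citep{vdv}, and \citet{bae} combine it with stages for logistic bandits. Comparing the expert's action with a simulated one is noise-contrastive estimation \citep{gutmann,ma}. Repeatedly removing points of large leverage is the outlier removal of \citet{dunagan}.

\paragraph{Organization}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:softmax} develops the estimation tools, including the normality result. Section~\ref{sec:alg} contains the algorithm, its regret bound and the lower bounds. Section~\ref{sec:disc} discusses consequences and open questions. Proofs omitted from the text are in the supplement.

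\paragraph{Notations}
We write $x'$ for the transpose, $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{x}_Q=\sqrt{x'Qx}$. The positive semi-definite order is $\preceq$. Also, $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $D(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$ is the squared Hellinger distance. The symbols $\E$ and $\Prob$ refer to a fresh expert trajectory, with everything computed from the training data held fixed. The symbol $\Ed$ averages over the training data and the learner's randomness. The letter $C$ denotes a universal constant that may change from line to line.

\section{Problem Setting}\label{sec:setting}

At each step $h\in[H]$ the agent sees a state $s_h$ and chooses an action $a_h$ from a finite set. The initial distribution and the transitions are arbitrary and unknown. Without loss of generality, $s_h$ records the entire history so far. Given a feature map $\phi$, define the softmax policy $\pi_\theta(a\mid s)\propto\exp(\phi(s,a)'\theta)$. The learner receives $n\ge4$ independent trajectories $(s_h,a_h)_{h\le H}$ of the expert $\pi^*=\pi_{\theta^*}$. It then outputs a policy $\hat\pi$, which may use memory and randomness.

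Performance is measured by a return $F\in[0,1]$, an arbitrary measurable function of the trajectory. Write $J(\pi)$ for its mean under $\pi$. The regret is $J(\pi^*)-J(\hat\pi)$. As usual, $F$ is part of the problem instance. It is unknown to the learner and is fixed before the demonstrations are drawn. The expert's advantage function and variance parameter are
\[
A(s,a)=\E[F\mid s_h=s,a_h=a]-\E[F\mid s_h=s],\qquad \sigma^2=\E\sum_{h=1}^H A(s_h,a_h)^2 .
\]
The variables $A(s_h,a_h)$ are among the increments of the Doob martingale of $F$, so $\sigma^2\le\mathrm{Var}(F)\le1/4$.

\begin{assumption}\label{ass}
The features satisfy $\norm{\phi(s,a)}\le1$. The parameter $\theta^*$ lies in a known compact convex set $\Theta$, whose elements have norm at most $R$, where $R\ge1$.
\end{assumption}

This is our only assumption. Let $B\ge1$ be a known bound on $|(\phi(s,a)-\phi(s,b))'\theta|$ over all $s,a,b$ and $\theta\in\Theta$. One may always take $B=2R$. For a confidence level $\delta\in(0,1)$ we put
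\[
L=\log(50\,ndHR/\delta),\qquad \gamma=1/(2B).
\]

\section{Softmax Models}\label{sec:softmax}

Likelihood theory suggests what to hope for. In a fixed regular instance, the maximum-likelihood estimate (MLE) is asymptotically normal, and by the delta method its regret has standard deviation at most about $\sigma/\sqrt n$. This approximation is not uniform over instances (Theorem~\ref{thm:lower}). We therefore use the MLE only as a pilot.

Let $\tilde\theta$ be the MLE over $\Theta$ from $N_0=\lfloor n/4\rfloor$ demonstrations. Put $\tilde\pi=\pi_{\tilde\theta}$ and $\Delta=\theta^*-\tilde\theta$. We \emph{augment} a trajectory by drawing, at each step, an independent action $b_h\sim\tilde\pi(\cdot\mid s_h)$ that is not executed. Define
\[
x_h=\phi(s_h,a_h)-\phi(s_h,b_h),\qquad t_h=x_h'\Delta,\qquad g_h=2\tanh(t_h/2).
\]
Thus $\norm{x_h}\le2$ and $|t_h|\le2B$. The pilot's accuracy is described by
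\[
D_h=D\big(\tilde\pi(\cdot\mid s_h),\pi^*(\cdot\mid s_h)\big),\qquad
\psi=\E\min\Big\{1,\sum_hD_h\Big\},\qquad I_h=\one\{D_1+\dots+D_h\le1\}.
\]
These definitions give $\E\sum_hI_hD_h\le\psi$ and $\Prob(I_H=0)\le\psi$. The next result is a variant of the standard Hellinger bound for the MLE.

\begin{proposition}\label{pro:pilot}
With probability at least $1-\delta/4$ we have $\psi\le CdL/n$. Moreover, for every value of $\tilde\theta$,
\[
\E\sum_hI_h\min\{1,t_h^2\}\le36\psi,\qquad \E\min\Big\{1,\sum_ht_h^2\Big\}\le37\psi .
\]
\end{proposition}

Let $\F_h$ be generated by the augmented steps before $h$ and by $s_h$. Let $\F_h^+$ also contain the \emph{unordered} pair $\{a_h,b_h\}$. Given $\F_h^+$, the odds of the order $(a,b)$ against $(b,a)$ are $\exp((\phi(s_h,a)-\phi(s_h,b))'\Delta)$. Hence any $y_h$ that is an $\F_h$-measurable antisymmetric function of $(a_h,b_h)$ satisfies
\begin{equation}\label{eq:anti}
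\E[2y_h\mid\F_h^+]=g_hy_h .
\end{equation}
In particular, $z_h=(2-g_h)x_h$ has conditional mean zero. Since $g_hx_h$ is $\F_h^+$-measurable, Hoeffding's lemma gives
\begin{equation}\label{eq:subg}
\E[\exp(w'z_h)\mid\F_h^+]\le\exp\big(2(w'x_h)^2\big)
\end{equation}
for every $\F_h^+$-measurable vector $w$. For small $t_h$ we have $g_h\approx x_h'\Delta$, so regressing the constant $2$ on $x_h$ estimates $\Delta$.

We run this regression on part of each trajectory. An \emph{entry time} is a stopping time $T\in[H+1]$ of $(\F_h^+)$. For a positive-definite matrix $G$, define the \emph{window}
\[
K=K(T,G)=\Big\{h:\ T\le h\le H,\ \sum_{l=T}^h\norm{x_l}_G^2\le1\Big\},\qquad M=\sum_{h\in K}x_hx_h',\qquad \Sigma=\E M .
\]
The window is an interval, possibly empty, and it shrinks as $G$ grows. The event $\{h\in K\}$ lies in $\F_h^+$, and the \emph{exit time} $T+|K|$ is again an entry time. Since $\tr(GM)\le1$, we have $M\preceq G^{-1}$.

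\begin{algorithm}[h]
\caption{Pair-LS}\label{alg:ls}
\textbf{Input}: an entry time $T$, a matrix $G$, a parameter $\lambda$, and two batches of $N$ augmented demonstrations.
\begin{enumerate}
\item Set $V=\lambda G^{-1}+\sum_{\text{batch 1}}\sum_{h\in K(T,G)}x_hx_h'$.
\item Set $v=V^{-1}\sum_{\text{batch 2}}\sum_{h\in K(T,G)}2x_h$, and return $(V,v)$.
\end{enumerate}
\end{algorithm}

The regression is biased when the pilot's error is concentrated on a few trajectories. We measure this concentration by the \emph{excess}
\[
\Phi_K(u,\tau)=\Big(\E\big(\norm{u}_M-\tau\big)_+^2\Big)^{1/2},\qquad u\in\R^d,\ \tau\ge0 .
\]
It decreases when $K$ shrinks or $\tau$ grows. It also satisfies $\Phi_K(u,0)=\norm{u}_\Sigma$ and $\Phi_K(u_1\pm u_2,\tau_1+\tau_2)\le\Phi_K(u_1,\tau_1)+\Phi_K(u_2,\tau_2)$.

\begin{lemma}\label{lm:rho}
For every window and every $\tau\ge0$,
\[
\Big(\E\sum_{h\in K}(t_h-g_h)^2\Big)^{1/2}\le(1-\gamma)\Phi_K(\Delta,\tau)+\tau\norm{\Delta}_\Sigma .
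\]
\end{lemma}

The following theorem is our counterpart of Theorem~1 of \citet{llz}.

\begin{theorem}\label{thm:normal}
Fix $\tilde\theta$, $T$, $G$, $\lambda\ge16L$ and $\beta>0$, and run Pair-LS on fresh batches. Put $\bar V=\lambda G^{-1}+N\Sigma$, and write
\[
v-\Delta=\xi+e,\qquad \xi=V^{-1}\sum_{\text{\rm batch 2}}\sum_{h\in K}z_h .
\]
There is an event $\Evt$ of probability at least $1-\delta/(4n)$ on which the following hold.
\begin{enumerate}
\item[(a)] $\bar V/2\preceq V\preceq2\bar V$ and $\sum_{\text{\rm batch 2}}M\preceq3V$.
\item[(b)] $\norm{\xi}_V^2\le32dL$ and $\Phi_{K(T,\,G+\beta V^{-1})}\big(\xi,8\sqrt{L/\beta}\big)\le(n\beta)^{-1/2}$.
\item[(c)] For every $\tau\ge0$,
\[
\frac{\norm{e}_{\bar V}}{\sqrt N}\le\Big(1-\gamma+10\sqrt{\tfrac L\lambda}\Big)\Phi_K(\Delta,\tau)+6\tau\Big(\norm{\Delta}_\Sigma+\sqrt{\tfrac{dL}N}\Big)+4\sqrt{\tfrac\lambda N}\,\norm{\Delta}_{G^{-1}} .
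\]
\end{enumerate}
Moreover, $\Ed[\one_\Evt\exp(u'\xi)\mid\text{\rm batch 1}]\le\exp(6\norm{u}_{V^{-1}}^2)$ for every $u\in\R^d$.
\end{theorem}

Thus $\xi$ is sub-Gaussian in each direction, with no factor of $d$. No eigenvalue condition is imposed. In its place, the remainder $e$ is controlled by the excess of $\Delta$, with a coefficient below one when $\lambda$ is large. This will let us reduce the excess by iteration.

\section{Algorithms and Main Results}\label{sec:alg}

\subsection{Algorithm Sup-Clone}

Sup-Clone (Algorithm~\ref{alg:sup}) cuts a trajectory into consecutive windows $K_1,\dots,K_S$, called stages, and fits a separate correction in each. A stage is built by repeatedly enlarging $G$. Each enlargement passes two kinds of trajectories on to the next stage: those with large leverage, and those on which the current fit is large. Stage $j$ is reached with probability at most $2^{1-j}$, so later stages can tolerate a larger bias.

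\begin{algorithm}[h]
\caption{Sup-Clone}\label{alg:sup}
\textbf{Input}: $n$ demonstrations and tuning parameters $\lambda$, $r$, $\beta_{\min}$.

\textbf{Initialization}: Compute $\tilde\theta$ from $N_0=\lfloor n/4\rfloor$ demonstrations, and augment the others. Set $T_1=1$,
\[
N=\Big\lfloor\frac{n}{8r\lceil\log_2n\rceil}\Big\rfloor,\qquad \beta_j=\frac{2^{-j}N}{8rd},\qquad S=\#\{j\ge1:\beta_j\ge\beta_{\min}\}.
\]
\textbf{For} $j=1,\dots,S$ \textbf{do}
\begin{enumerate}
\item Set $G=\Id/(8H)$.
\item Repeat $r$ times: run Pair-LS with $(T_j,G)$ on two unused batches of size $N$, and update
\[
G\leftarrow G+\beta_j\big(V^{-1}+d\,vv'/\norm{v}_V^2\big)\qquad(\text{with }0/0=0).
\]
\item Set $G_j=G$, $K_j=K(T_j,G_j)$ and $T_{j+1}=T_j+|K_j|$.
\end{enumerate}
\textbf{End For}

\textbf{Final fit}: Take two unused batches of size $N_0$. For each $j\le S$, run Pair-LS with $(T_j,G_j)$ on these same two batches, obtaining $(V_j,v_j)$.
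\end{algorithm}

The fitted stages assign a score to each step of an augmented trajectory:
\[
f_h=v_j'x_h\ \text{ if }h\in K_j,\qquad f_h=0\ \text{ if }h\ge T_{S+1}.
\]
Let $\hat g_h(a,b)$ be the value that $f_h$ would take if $(a_h,b_h)$ were $(a,b)$, clipped to $[-1,1]$. This function is $\F_h$-measurable and antisymmetric.

The output policy $\hat\pi$ acts as follows. At step $h$ it draws two candidates $a,b$ independently from $\tilde\pi(\cdot\mid s_h)$. It plays $a$ with probability $(1+\hat g_h(a,b))/2$, and $b$ otherwise. It then makes a third independent draw $b_h$ to augment its own trajectory. Its action has conditional law
\begin{equation}\label{eq:policy}
\hat\pi_h(a)=\tilde\pi(a\mid s_h)\Big(1+\sum_b\tilde\pi(b\mid s_h)\,\hat g_h(a,b)\Big).
\end{equation}
The policy remembers only its stage and one running sum. Training takes one convex program and $O(r\log n)$ least-squares fits.

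We use two tunings, in which $c$ is a sufficiently large universal constant:
\[
\begin{array}{lllll}
\text{(I)}&\lambda=cL,&r=\lceil cL\rceil,&\beta_{\min}=c^2dL,&\Gamma=\sqrt d;\\[2pt]
\text{(II)}&\lambda=cB^2L,&r=\lceil cBL\rceil,&\beta_{\min}=c^2B^4L,&\Gamma=B^5.
\end{array}
\]
In both cases $S\le\log_2n$, so the algorithm uses at most $n$ demonstrations.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, run Sup-Clone with either tuning. For every environment and every return $F\in[0,1]$, with probability at least $1-\delta$,
\[
|J(\pi^*)-J(\hat\pi)|\le C\sigma\sqrt{\frac{\log(4/\delta)}n}+\frac{C\,\Gamma dL^5}{n}.
\]
With $\delta=1/n$, we also have $|J(\pi^*)-\Ed J(\hat\pi)|\le C\,\Gamma dL^5/n$.
\end{theorem}

Choosing the better tuning gives $\Gamma=\min\{\sqrt d,B^5\}$. To see where a factor $\sqrt d$ is saved, note that the regret is, to first order, an inner product between the estimation error and the advantage. The Cauchy--Schwarz inequality bounds it by $\sigma\sqrt{d/n}$. We apply that inequality only to the remainder in Theorem~\ref{thm:normal}. The main term is a martingale evaluated in one fixed direction.

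\begin{proof}[Proof of Theorem~\ref{thm:main}]
For processes indexed by $h$, write $\iprod uw=\E\sum_hu_hw_h$ and $\pn u^2=\iprod uu$. Define
\[
Y_h=\tfrac12I_h\big(A(s_h,a_h)-A(s_h,b_h)\big).
\]
Put $(\kappa_1,\kappa_2)=(1,\sqrt d)$ under tuning (I) and $(\kappa_1,\kappa_2)=(B,B^3)$ under tuning (II). If $N=0$, then $n\le C\kappa_1L^2$ and the theorem is trivial. Otherwise, set $\varepsilon=\sqrt{dL/N}$ and note that
\begin{equation}\label{eq:sizes}
S\le CL,\qquad r\le C\kappa_1L,\qquad 1/N\le C\kappa_1L^2/n,\qquad \varepsilon^2\le C\kappa_1dL^3/n .
\end{equation}

Let $\Evt^*$ be the event that $\psi\le CdL/n$ and that the event of Theorem~\ref{thm:normal} holds in every call to Pair-LS, with $\beta=\beta_j$ in stage $j$. There are at most $n$ calls, and each uses batches that are independent of the data defining its window. So $\Evt^*$ has probability at least $1-\delta/2$. We need two lemmas, which are proved in the appendix.

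\begin{lemma}\label{lm:expand}
For every realization of the training data,
\[
|J(\hat\pi)-J(\pi^*)-\iprod{f-g}{Y}|\le C(\psi+\pn f^2).
\]
Moreover, $\pn Y^2\le2\sigma^2+\psi$, and $\E\sum_{h\ge T}Y_h^2\le\Prob(T\le H)+\psi$ for every entry time $T$.
\end{lemma}

\begin{lemma}\label{lm:stage}
On $\Evt^*$, the following hold for every $j\le S$, where $\Sigma_j=\E\sum_{h\in K_j}x_hx_h'$. First, $\Prob(T_{j+1}\le H)\le2^{-j}$. Second, $\norm{\Delta}_{\Sigma_j}\le C\kappa_1\varepsilon$. Third, there is $\tau\ge0$ with
\[
\Phi_{K_j}(\Delta,\tau)+\tau\big(\norm{\Delta}_{\Sigma_j}+\varepsilon\big)+\sqrt{\lambda/N}\,\norm{\Delta}_{G_j^{-1}}\le C\kappa_2\,\varepsilon\sqrt{L/\beta_j}.
\]
\end{lemma}

Work on $\Evt^*$. For the final fit, write $v_j-\Delta=\xi_j+e_j$ and $\bar V_j=\lambda G_j^{-1}+N_0\Sigma_j$. For $h\in K_j$ we have
\[
f_h-g_h=x_h'\xi_j+\rho_h,\qquad \rho_h=x_h'e_j+t_h-g_h .
\]
Since $N_0\ge N$, Theorem~\ref{thm:normal}(c) and Lemmas~\ref{lm:rho} and~\ref{lm:stage} give
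\begin{equation}\label{eq:rem}
\norm{e_j}_{\Sigma_j}+\pn{\rho\one_{K_j}}\le C\kappa_2\,\varepsilon\sqrt{L/\beta_j}\le C\kappa_1\varepsilon .
\end{equation}
Parts (a) and (b) of that theorem give $\norm{\xi_j}_{\Sigma_j}\le C\varepsilon$. Therefore
\[
\pn f^2=\sum_{j\le S}\norm{v_j}_{\Sigma_j}^2\le CS\kappa_1^2\varepsilon^2\le C\kappa_1^3dL^4/n .
\]

Now let $u_j=\E\sum_{h\in K_j}Y_hx_h$ and $X=\sum_{j\le S}u_j'\xi_j$. Then
\begin{equation}\label{eq:split}
\iprod{f-g}Y=X+\sum_{j\le S}\iprod{\rho\one_{K_j}}{Y}-\E\sum_{h\ge T_{S+1}}g_hY_h .
\end{equation}
For $j\le S$ we have $2^{-j}=8rd\beta_j/N\ge dL/n$, so the two lemmas give $\pn{Y\one_{K_j}}^2\le C2^{-j}$. By \eqref{eq:rem} and \eqref{eq:sizes}, the middle term of \eqref{eq:split} has absolute value at most
\[
C\sum_{j\le S}\kappa_2\,\varepsilon\sqrt{2^{-j}L/\beta_j}\le CS\kappa_2\sqrt r\,\varepsilon^2\le C\kappa_2\kappa_1^{3/2}dL^{9/2}/n .
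\]
For the last term, $g_h^2\le4\min\{1,t_h^2\}$, so Proposition~\ref{pro:pilot} gives $\pn{Ig}^2\le144\psi$. Also, $2^{-S}\le16rd\beta_{\min}/N$ by the definition of $S$. Since $Y=IY$, the last term has absolute value at most
\[
C\sqrt{\psi(2^{-S}+\psi)}\le C\kappa_1\sqrt{\beta_{\min}}\,dL^2/n .
\]
Each of these bounds is at most $C\Gamma dL^5/n$. Lemma~\ref{lm:expand} now shows that, on $\Evt^*$,
\begin{equation}\label{eq:linear}
|J(\hat\pi)-J(\pi^*)-X|\le C\Gamma dL^5/n .
\end{equation}

It remains to control $X$. Condition on everything except the second final batch. Then the vectors $w_j=V_j^{-1}u_j$ are fixed, and
\[
X=\sum_{\text{batch 2}}\sum_{j\le S}\sum_{h\in K_j}w_j'z_h .
\]
Let $Q$ be the same sum with $w_j'z_h$ replaced by $(w_j'x_h)^2$. The stages are disjoint, so \eqref{eq:subg} shows that $\exp(yX-2y^2Q)$ has conditional mean at most one for every $y\in\R$. By Cauchy--Schwarz, $\norm{u_j}^2_{\bar V_j^{-1}}\le\pn{Y\one_{K_j}}^2/N_0$. Hence, by Theorem~\ref{thm:normal}(a), on $\Evt^*$ we have
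\[
Q\le3\sum_j\norm{u_j}^2_{V_j^{-1}}\le6\pn Y^2/N_0 .
\]
By Markov's inequality, the probability that $\Evt^*$ holds and $X^2>48\pn Y^2\log(4/\delta)/N_0$ is at most $\delta/2$. Together with $\pn Y^2\le2\sigma^2+\psi$ and \eqref{eq:linear}, this proves the first claim.

For the second claim, let $\Evt_0\supseteq\Evt^*$ be the event that $V_j\succeq\bar V_j/2$ for all $j$. It does not depend on the second final batch. Thus $\Ed[X\one_{\Evt_0}]=0$ and
\[
\Ed[X^2\one_{\Evt_0}]\le\Ed\Big[\one_{\Evt_0}\,4N_0\sum_j\norm{w_j}^2_{\Sigma_j}\Big]\le\frac{16\,\Ed\pn Y^2}{N_0}\le\frac Cn .
\]
It follows that $|\Ed[X\one_{\Evt^*}]|=|\Ed[X\one_{\Evt_0\setminus\Evt^*}]|\le C\sqrt{\delta/n}$. Now average \eqref{eq:linear} over $\Evt^*$, bound $|J(\hat\pi)-J(\pi^*)|$ by one on the complement, and take $\delta=1/n$.
\end{proof}

\subsection{Lower Bounds}

The next theorem shows that both terms in Theorem~\ref{thm:main} are needed. It also shows that maximum likelihood does not suffice, and that some structure on the policy class is necessary.

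\begin{theorem}\label{thm:lower}
Let $d\le n$. The following hold already for $H=1$ and two actions, with $B=1$ in parts (a)--(c).
\begin{enumerate}
\item[(a)] Every learner has expected regret at least $d/(18n)$ on some instance.
\item[(b)] Let $0<\sigma_0\le1/2$ and $e^{-n/2}\le4\delta<1$. For every learner there is an instance with $\sigma\le\sigma_0$ on which the regret is at least $\frac{\sigma_0}2\sqrt{\log(1/(4\delta))/n}$ with probability at least $\delta$.
\item[(c)] Every learner that outputs a mixture of policies $\pi_\theta$ with $\theta\in\Theta$ has expected regret at least $\frac19\sqrt{d/n}$ on some instance. This includes the MLE over $\Theta$.
\item[(d)] If $n\ge Cd$, the unconstrained MLE has expected regret at least $C^{-1}\sqrt{d/n}$ on an instance with $B=2\log n$.
\item[(e)] If $m\ge n^2$ and $8\le\log m\le n/2$, there is a class of $m$ policies for which every learner has expected regret at least $\sqrt{\log m/(32n)}$, for some expert in the class and some return.
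\end{enumerate}
\end{theorem}

Part (b) is a standard two-point bound, and \citet{foster} prove a version at constant confidence. Part (e) confirms their expectation that the tabular $1/n$ rate fails for general classes.

\section{Discussions}\label{sec:disc}

We have shown that the dimension affects only the $1/n$ term of the regret when imitating a softmax expert. For bounded log-odds, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax regret up to logarithmic factors, both in expectation and with high probability.

\subsection{Many rewards}

Sup-Clone does not use $F$. By a union bound, one trained policy is therefore accurate for $m$ fixed returns at once, with leading term $\sigma\sqrt{\log(4m/\delta)/n}$ for each. Here $m$ plays the role that the number of arms plays in \citet{llz}. The guarantee does not extend to a return chosen after inspecting $\hat\pi$.

The bound in expectation holds for all returns, so it can be stated without them. Draw $n$ demonstrations, train, and run the resulting policy once. The law of the trajectory so obtained is within $\tilde O(\Gamma d/n)$ of the expert's in total variation.

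\subsection{Open Questions}

\paragraph{Large log-odds.}
When $B$ is unrestricted, we know only that the minimax expected regret lies between $d/n$ and $d^{3/2}/n$, up to logarithms. The powers of $B$ in tuning (II) come from the slow contraction $1-\gamma$ in Lemma~\ref{lm:rho}. A nonlinear fit within each stage might avoid them.

\paragraph{Misspecified experts.}
Identity \eqref{eq:anti} uses the softmax model exactly. We do not know how the rates degrade when the expert is only close to the class.

\paragraph{Other policy classes.}
Softmax classes admit the fast rate, while the class in Theorem~\ref{thm:lower}(e) does not. It would be useful to have a complexity measure that separates the two cases.

\clearpage
\appendix
\begin{center}
\large Supplementary for\\
\Large Provably Fast Rates for Imitating Stochastic Softmax Experts
\end{center}

\section{Proof of Theorem~\ref{thm:normal}}

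We use two forms of Bernstein's inequality. Let $X_i$ be independent and centered, with $\norm{X_i}\le b$. Then
\[
\Big\|\sum_iX_i\Big\|\le\sqrt{2wL}+2bL/3
\]
in each of the following cases.
\begin{itemize}
\item For symmetric $d\times d$ matrices with $\norm{\sum_i\Ed X_i^2}\le w$, it holds with probability at least $1-2de^{-L}$ \citep{tropp}.
\item For Euclidean vectors with $\sum_i\Ed\norm{X_i}^2\le w$, it holds with probability at least $1-2e^{-L}$ \citep{pinelis}.
\end{itemize}

\paragraph{Step 1: The design matrices.}
We have $0\preceq M\preceq G^{-1}\preceq\bar V/\lambda$ and $N\Sigma\preceq\bar V$. So the matrix inequality applies to the summands $\bar V^{-1/2}(M-\Sigma)\bar V^{-1/2}$ with $b=w=1/\lambda$. Put $\eta=2\sqrt{L/\lambda}\le1/2$. With probability at least $1-4de^{-L}$, both $V$ and $\lambda G^{-1}+\sum_{\text{batch 2}}M$ lie between $(1-\eta)\bar V$ and $(1+\eta)\bar V$. This implies (a).

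\paragraph{Step 2: Normality of $\xi$.}
Condition on batch 1, and let $\Evt_2=\{\sum_{\text{batch 2}}M\preceq3V\}$. Apply \eqref{eq:subg} with $w=V^{-1}u\,\one\{h\in K\}$ successively to all steps of batch 2. This shows that $\exp(u'\xi-2\sum_{\text{batch 2}}\norm{V^{-1}u}_M^2)$ has mean at most one. Hence
\[
\Ed[\one_{\Evt_2}\exp(u'\xi)]\le\exp(6\norm u_{V^{-1}}^2).
\]
This gives the last claim of the theorem, since $\Evt\subseteq\Evt_2$.

Let $Q\succeq0$ satisfy $\tr(V^{-1}Q)\le1$. Take $u=Q^{1/2}\zeta/4$ and integrate over a standard Gaussian vector $\zeta$. We obtain
\begin{equation}\label{eq:quad}
\Ed\big[\one_{\Evt_2}\exp(\norm\xi_Q^2/32)\big]\le\det\big(\Id-\tfrac34Q^{1/2}V^{-1}Q^{1/2}\big)^{-1/2}\le2 .
\end{equation}
With $Q=V/d$, Markov's inequality gives $\norm\xi_V^2\le32dL$ on $\Evt_2$, apart from an event of probability at most $2e^{-L}$.

Next, let $M^\circ$ be the matrix of the window $K(T,G+\beta V^{-1})$ on a fresh trajectory. It is independent of batch 2, and $Q=\beta M^\circ$ is allowed in \eqref{eq:quad}. By Fubini's theorem and Markov's inequality, $\E\exp(\beta\norm\xi^2_{M^\circ}/32)\le e^L$ on $\Evt_2$, apart from an event of probability at most $2e^{-L}$. Using $(\sqrt p-\sqrt q)_+^2\le(p-q)_+$ and $y_+\le e^y$, we get
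\[
\E\big(\norm\xi_{M^\circ}-8\sqrt{L/\beta}\big)_+^2\le\frac{32}\beta\,\E\Big(\frac{\beta\norm\xi_{M^\circ}^2}{32}-2L\Big)_+\le\frac{32e^{-L}}\beta\le\frac1{n\beta}.
\]
This proves (b).

\paragraph{Step 3: The remainder.}
Let $Z_1$ be the centered sum of $\sum_{h\in K}t_hx_h$ over batch 1. Let $Z_2$ be the centered sum of $\sum_{h\in K}g_hx_h$ over batch 2. The definitions of $V$, $v$ and $\xi$ give
\[
Ve=-N\,\E\sum_{h\in K}(t_h-g_h)x_h-\lambda G^{-1}\Delta+Z_2-Z_1 .
\]
We bound each term in the norm $\norm\cdot_{\bar V^{-1}}$. Abbreviate $\Phi=\Phi_K(\Delta,\tau)$ and $q=\norm\Delta_{G^{-1}}$. By Cauchy--Schwarz, $N\Sigma\preceq\bar V$ and Lemma~\ref{lm:rho}, the first term has norm at most $\sqrt N((1-\gamma)\Phi+\tau\norm\Delta_\Sigma)$. The second has norm at most $\sqrt\lambda\,q$.

For the last two terms, let $m=\norm{\bar V^{-1/2}M\bar V^{-1/2}}$. Then $m\le1/\lambda$ and $\E m\le\tr(\bar V^{-1}\Sigma)\le d/N$. Since $|g_h|\le|t_h|$, each uncentered summand of $Z_1$ or $Z_2$ has norm at most $\sqrt m\,\norm\Delta_M$. This is at most $q/\sqrt\lambda$. Its root mean square is at most $\tau\sqrt{d/N}+\Phi/\sqrt\lambda$ for every $\tau$. The vector inequality therefore shows that, with probability at least $1-4e^{-L}$, for $i=1,2$ and all $\tau$,
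\[
\norm{Z_i}_{\bar V^{-1}}\le\sqrt{2NL}\,\big(\tau\sqrt{d/N}+\Phi/\sqrt\lambda\big)+\sqrt\lambda\,q/12 .
\]
Finally, $\norm e_{\bar V}\le(1-\eta)^{-1}\norm{Ve}_{\bar V^{-1}}$ and $(1-\gamma+\sqrt2\eta)/(1-\eta)\le1-\gamma+5\eta$. Adding the four bounds gives (c). The total failure probability is at most $12de^{-L}\le\delta/(4n)$. \qed

\section{Proof of Proposition~\ref{pro:pilot}}

We use twice the elementary bound
\begin{equation}\label{eq:elem}
1-e^{-y/2}\ge\min\{1,y\}/3\qquad(y\ge0).
\end{equation}
For fixed $\theta$, define $D_h(\theta)$ and $\psi(\theta)$ with $\pi_\theta$ in place of $\tilde\pi$. Let $\ell_\theta=\prod_h\pi_\theta(a_h\mid s_h)/\pi^*(a_h\mid s_h)$. The square root of its $h$th factor has conditional mean $1-D_h(\theta)/2$, so $\E[\ell_\theta^{1/2}\exp(\sum_hD_h(\theta)/2)]\le1$. By Cauchy--Schwarz and \eqref{eq:elem},
\[
\E\,\ell_\theta^{1/4}\le\Big(\E\,e^{-\sum_hD_h(\theta)/2}\Big)^{1/2}\le e^{-\psi(\theta)/6}.
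\]
Take a $1/(2nH)$-net of $\Theta$ with at most $(1+4nHR)^d\le e^{dL}$ points. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every net point satisfies
\[
\frac14\sum_{i\le N_0}\log\ell_\theta^{(i)}\le dL+\log(4/\delta)-N_0\psi(\theta)/6,
\]
where $i$ indexes the demonstrations. Both $\log\pi_\theta(a\mid s)$ and $D_h(\theta)$ are $2$-Lipschitz in $\theta$. At the net point nearest to $\tilde\theta$, the left side is therefore at least $-1/4$, and $\psi(\theta)\ge\psi-1/n$. This gives $\psi\le CdL/n$.

For the other claims, fix $s_h$ and let $y_a=\log(\pi^*(a)/\tilde\pi(a))$, so that $t_h=y_{a_h}-y_{b_h}$. By \eqref{eq:elem},
\[
\max\{\pi^*(a),\tilde\pi(a)\}\min\{1,y_a^2\}\le9\big(\sqrt{\pi^*(a)}-\sqrt{\tilde\pi(a)}\big)^2 .
\]
Since $\min\{1,t_h^2\}\le2\min\{1,y_{a_h}^2\}+2\min\{1,y_{b_h}^2\}$, we get $\E[\min\{1,t_h^2\}\mid\F_h]\le36D_h$. Multiplying by $I_h$ and summing gives the first inequality. The second follows from $\min\{1,\sum_ht_h^2\}\le\one\{I_H=0\}+\sum_hI_h\min\{1,t_h^2\}$. \qed

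\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma~\ref{lm:rho}}

The function $k(y)=1-2\tanh(y/2)/y$ increases on $(0,\infty)$. It satisfies $k(y)\le y^2/12$ and $k(2B)\le1-\gamma$. Put $y=\norm\Delta_M$. For $h\in K$ we have $|t_h-g_h|=|t_h|\,k(|t_h|)$ and $|t_h|\le\min\{y,2B\}$. Hence
\[
\Big(\sum_{h\in K}(t_h-g_h)^2\Big)^{1/2}\le y\min\{y^2/12,\,1-\gamma\}\le(1-\gamma)(y-\tau)_++\tau y .
\]
The last inequality has three cases. If $y\ge1$, use $y\le(y-\tau)_++\tau y$. If $y<1$ and $y\le2\tau$, use $y^3/12\le\tau y$. If $2\tau<y<1$, use $y^3/12\le y/4\le(1-\gamma)(y-\tau)$. Taking root mean squares proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:expand}}

Write $\E_h=\E[\,\cdot\mid\F_h]$, and suppress the state $s_h$ in policies and advantages.

\paragraph{Step 1: Linearizing the likelihood ratio.}
Let $u_h=\hat\pi_h(a_h)/\pi^*(a_h)-1$, $w_h=\sqrt{1+u_h}-1$ and $\hat D_h=D(\hat\pi_h,\pi^*)$. Then $u_h=2w_h+w_h^2$, and
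\[
\E_hu_h=0,\qquad \E_hw_h^2=\hat D_h,\qquad \E_hw_h=-\hat D_h/2 .
\]
The augmented trajectory of $\hat\pi$ has density $\ell=\prod_h(1+u_h)$ with respect to that of the expert. Define
\[
U=\sum_hI_hu_h,\qquad Z=\sum_hI_h(w_h+\hat D_h/2),\qquad W=Z^2+\sum_hI_hw_h^2+\one\{I_H=0\}.
\]
Since $Z$ is a sum of martingale differences, $\E W\le2\E\sum_hI_h\hat D_h+\psi$.

We claim that $\ell-1-U\ge-9W$. If $W\ge1/4$, this holds because $\ell\ge0$ and
\[
1+U\le1+2Z+\sum_hI_hw_h^2\le2+W\le9W .
\]
If $W<1/4$, then all $I_h$ equal one and all $|w_h|\le1/2$. In that case $\log(1+w_h)\ge w_h-w_h^2$, so $\ell\ge1+\log\ell\ge1+U-3\sum_hw_h^2$. This proves the claim.

The variable $\ell-1-U$ has mean zero. So its positive and negative parts have the same mean, which is at most $9\E W$. As $F\in[0,1]$, this gives $|\E[F(\ell-1-U)]|\le9\E W$. Conditioning on $\F_h$ and $a_h$ shows that $\E[FI_hu_h]=\E[I_h\alpha_h]$, where $\alpha_h=\sum_a\hat\pi_h(a)A(a)$. Therefore
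\begin{equation}\label{eq:first}
\Big|J(\hat\pi)-J(\pi^*)-\E\sum_hI_h\alpha_h\Big|\le18\,\E\sum_hI_h\hat D_h+9\psi .
\end{equation}

\paragraph{Step 2: Inserting the policy.}
Let $\nu_a=|\sqrt{\tilde\pi(a)}-\sqrt{\pi^*(a)}|$, so that $\sum_a\nu_a^2=D_h$. We have
\begin{equation}\label{eq:change}
\tilde\pi(a)\le2\pi^*(a)+2\nu_a^2,\qquad |\tilde\pi(a)-\pi^*(a)|\le\nu_a^2+2\nu_a\sqrt{\pi^*(a)} .
\end{equation}
By \eqref{eq:policy}, Jensen's inequality and \eqref{eq:change},
\[
D(\hat\pi_h,\tilde\pi)\le\sum_{a,b}\tilde\pi(a)\tilde\pi(b)\hat g_h(a,b)^2\le2\E_hf_h^2+2D_h .
\]
Thus $\hat D_h\le4\E_hf_h^2+6D_h$, and the right side of \eqref{eq:first} is at most $C(\psi+\pn f^2)$.

Let $y(a,b)=(A(a)-A(b))/2$, which lies in $[-1/2,1/2]$, and put $y_h=y(a_h,b_h)$. Antisymmetry of $\hat g_h$ gives
\[
\alpha_h=\sum_a\tilde\pi(a)A(a)+\sum_{a,b}\tilde\pi(a)\tilde\pi(b)\,\hat g_h(a,b)\,y(a,b).
\]
Since $\sum_a\pi^*(a)A(a)=0$, the first sum equals $-\E_h[2y_h]$. By \eqref{eq:anti}, this is $-\E_h[g_hy_h]$. In the second sum, replacing $\tilde\pi(a)$ by $\pi^*(a)$ changes the value by at most $D_h+\E_hf_h^2/2$, by \eqref{eq:change}. Removing the clipping then changes it by at most $\E_hf_h^2/2$. Hence
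\[
|\alpha_h-\E_h[(f_h-g_h)y_h]|\le D_h+\E_hf_h^2 .
\]
Multiplying by $I_h$ and substituting in \eqref{eq:first} proves the first claim.

\paragraph{Step 3: The size of $Y$.}
By \eqref{eq:change} and $|A|\le1$, we have $\E_hY_h^2\le\frac32\E_hA(a_h)^2+I_hD_h$. Summing gives $\pn Y^2\le2\sigma^2+\psi$.

Let $T$ be an entry time. The step $h=T$ contributes at most $\Prob(T\le H)/4$ to $\E\sum_{h\ge T}Y_h^2$. For the later steps, note that $\{T<h\}\in\F_h$. Given the augmented trajectory through step $T$, the conditional variance of $F$ is at most $1/4$. Orthogonality of martingale increments then gives $\E\sum_{h>T}A(a_h)^2\le\Prob(T\le H)/4$. Altogether, $\E\sum_{h\ge T}Y_h^2\le\frac58\Prob(T\le H)+\psi$. \qed

\subsection{Proof of Lemma~\ref{lm:stage}}

Fix a stage $j$ and write $\beta=\beta_j$. In this proof the subscript $k$ indexes the repetitions within the stage. Repetition $k$ starts from $G_k$, with associated $K_k$, $M_k$, $\Sigma_k$ and $\bar V_k=\lambda G_k^{-1}+N\Sigma_k$. It returns $V_k$ and $v_k=\Delta+\xi_k+e_k$. The index $r+1$ refers to the finished stage. Note that $\lambda\le\beta\le N$.

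\paragraph{The exit probability.}
Let $X_k=\tr((G_{k+1}-G_k)M_k)\ge0$. Since $N\Sigma_k\preceq2V_k$, we have $\E X_k\le4\beta d/N$. The first window contains every step from $T_j$ to $H$, because $\sum_h\norm{x_h}^2_{G_1}\le1/2$.

Suppose that $T_{j+1}\le H$, and let $k$ be the first index with $K_{k+1}\ne K_1$. Then $M_1=\dots=M_k$ and $\tr(G_{k+1}M_1)>1$, so $X_1+\dots+X_k>1/2$. By Markov's inequality,
\[
\Prob(T_{j+1}\le H)\le8r\beta d/N=2^{-j}.
\]

\paragraph{Basic inequalities.}
Put $p_k=\norm\Delta_{\bar V_k}/\sqrt N$, $q_k=\norm\Delta_{G_k^{-1}}$ and $\Phi_k(\tau)=\Phi_{K_k}(\Delta,\tau)$. Then $p_k^2=\norm\Delta_{\Sigma_k}^2+\lambda q_k^2/N$. The sequence $p_k$ is non-increasing, and $p_1^2\le48HR^2$, so $p_1\le e^L\varepsilon$. Since $G_{k+1}\succeq\beta V_k^{-1}$,
\begin{equation}\label{eq:q}
q_{k+1}\le\sqrt{2N/\beta}\;p_k .
\end{equation}
For $y\ge0$ we have $y\le(y-\tau)_++(1+\tau)\min\{1,y\}$. Take $y=\norm\Delta_{M_{k+1}}$, and apply Proposition~\ref{pro:pilot} and \eqref{eq:q}. This gives, for every $\tau\ge0$,
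\begin{equation}\label{eq:p}
p_{k+1}\le\Phi_{k+1}(\tau)+C(1+\tau)\varepsilon+\sqrt{2\lambda/\beta}\;p_k .
\end{equation}
In what follows, $C$ does not depend on the tuning constant $c$, while $C_c$ may.

\paragraph{Tuning (I).}
Since $M_{k+1}\preceq G_{k+1}^{-1}$, we have $\Phi_{k+1}(q_{k+1})=0$. So \eqref{eq:q} and \eqref{eq:p} give
\[
p_{k+1}\le C\varepsilon+C\sqrt{(dL+\lambda)/\beta}\;p_k\le C\varepsilon+p_k/2
\]
when $c$ is large. Hence $p_{r+1}\le p_r\le C\varepsilon$ and $q_{r+1}\le C\sqrt{dL/\beta}$. The lemma follows with $\tau=q_{r+1}$, because $\sqrt{\lambda/N}\le\sqrt c\,\varepsilon$.

\paragraph{Tuning (II).}
Here $\sqrt{L/\lambda}$, $\sqrt{\lambda/\beta}$ and $\sqrt{L/\beta}$ are all at most $2\gamma/\sqrt c$. Theorem~\ref{thm:normal}, with $\tau=0$ in part (c), gives $\norm{v_k}_{V_k}\le C\sqrt N(p_k+\varepsilon)$. The rank-one term in the update then ensures that, on every trajectory,
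\[
\norm{v_k}_{M_{k+1}}\le\frac{\norm{v_k}_{V_k}}{\sqrt{\beta d}}\le C(1+p_k/\varepsilon)\sqrt{L/\beta}.
\]
Also, $K_{k+1}\subseteq K(T_j,G_k+\beta V_k^{-1})$, so Theorem~\ref{thm:normal}(b) bounds the excess of $\xi_k$ on $K_{k+1}$. Now write $\Delta=v_k-\xi_k-e_k$ and use subadditivity of the excess. With $\tau_k=C(1+p_k/\varepsilon)\sqrt{L/\beta}$, we obtain
\[
\Phi_{k+1}(\tau_k)\le(n\beta)^{-1/2}+\norm{e_k}_{\Sigma_k}.
\]
Insert Theorem~\ref{thm:normal}(c) and \eqref{eq:q}. For large $c$, every $2\le k\le r$ and every $\tau\ge0$, this yields
\begin{equation}\label{eq:contract}
\Phi_{k+1}(\tau_k)\le\Big(1-\frac{3\gamma}4\Big)\Phi_k(\tau)+6\tau(p_k+\varepsilon)+6\sqrt{\frac\lambda\beta}\;p_{k-1}+\frac1{\sqrt{n\beta}} .
\end{equation}
We use this inequality twice.

First take $\tau=0$ in \eqref{eq:contract}, and apply \eqref{eq:p} at $\tau_k$. Since $\Phi_k(0)\le p_k\le p_{k-1}$,
\[
p_{k+1}\le\Big(1-\frac{3\gamma}4+\frac{C\gamma}{\sqrt c}\Big)p_{k-1}+C\varepsilon\le\Big(1-\frac\gamma2\Big)p_{k-1}+C\varepsilon .
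\]
As $\gamma r\ge cL/2$ and $p_1\le e^L\varepsilon$, it follows that $p_k\le CB\varepsilon$ for all $k\ge r/3$. This proves the bound on $\norm\Delta_{\Sigma_{r+1}}$. It also shows that $\tau_k\le\tau_*$ for these $k$, where $\tau_*=CB\sqrt{L/\beta}$.

Next take $\tau=\tau_*$ in \eqref{eq:contract}. For $k\ge r/2$ we get
\[
\Phi_{k+1}(\tau_*)\le\Big(1-\frac{3\gamma}4\Big)\Phi_k(\tau_*)+C_cB^2\varepsilon\sqrt{L/\beta}.
\]
The starting value is at most $CB\varepsilon$, and $(1-3\gamma/4)^{r/2}\le e^{-L}\le\beta^{-1/2}$. Therefore
\[
\Phi_{r+1}(\tau_*)\le C_cB^3\varepsilon\sqrt{L/\beta}.
\]
Finally, $\tau_*(p_{r+1}+\varepsilon)$ and $\sqrt{\lambda/N}\,q_{r+1}$ are both at most $C_cB^2\varepsilon\sqrt{L/\beta}$. The lemma follows with $\tau=\tau_*$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The actions are $\pm1$, and we write $\mu(y)=1/(1+e^{-y})$. We use three facts, valid for $0\le\alpha\le1$. First, $\mu(\alpha)-\mu(-\alpha)=\tanh(\alpha/2)$. Second, $\tanh(\alpha/2)\ge0.46\alpha$. Third, the Kullback--Leibler divergence between Bernoulli laws with means $\mu(\alpha)$ and $\mu(-\alpha)$ is $\alpha\tanh(\alpha/2)\le\alpha^2/2$.

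\paragraph{Parts (a) and (c).}
Each state $i\in[d]$ has probability $p$ and features $\phi(i,a)=a\alpha\mathbf e_i/2$, where $\mathbf e_i$ is the $i$th basis vector. Any remaining mass goes to a state with zero features and zero return. Let $\Theta=[-1,1]^d$ and $\omega=\tanh(\alpha/2)$.

For $\theta\in\{\pm1\}^d$, let $m_i(\theta)=\Ed_\theta\,\hat\pi(1\mid i)$. Choose the return $F(i,a)=\one\{\pi_\theta(a\mid i)>\Ed_\theta\,\hat\pi(a\mid i)\}$, which does not depend on the sample. The expected regret is then $p\sum_i|\mu(\alpha\theta_i)-m_i(\theta)|$. Suppose that flipping $\theta_i$ changes $m_i$ by at most $\omega/2$, for every $i$. Averaging over the cube shows that some $\theta$ has expected regret at least $pd\omega/4$.

For (a), take $\alpha=1$ and $p=1/(2n)$. A flip changes the law of the sample by at most $np\omega=\omega/2$ in total variation. So the supposition holds, and $pd\omega/4\ge d/(18n)$.

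For (c), take $\alpha=\sqrt{d/n}$ and $p=1/d$. A flip has divergence at most $np\alpha^2/2=1/2$, so by Pinsker's inequality its total variation is at most $1/2$. For the learners in question, $\hat\pi(1\mid i)$ lies in an interval of length $\omega$. So the supposition holds again, and $pd\omega/4\ge\alpha/9$.

\paragraph{Part (b).}
Use one state with $\phi(a)=a\mathbf e_1/2$ and $\Theta=[-1,1]^d$. Let $\theta^*=\pm\alpha\mathbf e_1$, where $\alpha^2=2\log(1/(4\delta))/n\le1$. Let $F$ equal $2\sigma_0$ on the expert's more likely action and zero on the other, so that $\sigma\le\sigma_0$. The two sample laws have divergence at most $\log(1/(4\delta))$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. So for one of the two experts, with probability at least $\delta$, the learner puts mass at most $1/2$ on the rewarded action. Its regret is then at least $\sigma_0\tanh(\alpha/2)\ge0.46\sigma_0\alpha$, which exceeds the stated bound.

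\paragraph{Part (d).}
Use $2d$ equally likely states, with $\phi((i,1),a)=a\mathbf e_i/2$ and $\phi((i,2),a)=a\mathbf e_i/(2n^2)$. Let $\Theta=[-2\log n,2\log n]^d$ and $\theta_i^*=2\log n$. The likelihood factorizes over $i$, and we allow infinite coordinates in the unconstrained MLE.

Fix $i$. Let $n_1$ and $n_2$ be the counts of the two states, and let $\bar y$ be the frequency of action $+1$ at $(i,2)$, with $\bar y=1/2$ if $n_2=0$. Except with probability at most $2e^{-n/(2d)}+1/n$, both counts are positive and all actions at $(i,1)$ are $+1$. On this event the derivative of the log-likelihood in $\theta_i$ is
\[
n_1(1-\mu(\theta_i))+n^{-2}n_2\big(\bar y-\mu(\theta_i/n^2)\big).
\]
It is positive if $\theta_i\le0$ or if $\mu(\theta_i/n^2)\le\bar y$. So the fitted probability of $+1$ at $(i,2)$ is at least $1/2+(\bar y-1/2)_+$.

The true probability lies in $[1/2,1/2+1/n]$. Comparison with fair coins and Khintchine's inequality give $\Ed[(\bar y-1/2)_+\mid n_2]\ge1/(C\sqrt{n_2})$ for $n_2\ge1$. Moreover, $1\le n_2\le n/d$ with probability at least $1/2-e^{-n/(2d)}$. When $n/d$ is large enough, the fitted probability therefore has upward bias at least
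\[
C^{-1}\sqrt{d/n}-2e^{-n/(2d)}-2/n\ge(2C)^{-1}\sqrt{d/n}.
\]
Rewarding action $-1$ at the states $(i,2)$ proves the claim.

\paragraph{Part (e).}
Let $s$ be uniform on $\{\pm1\}^m$, and put $\epsilon=\sqrt{\log m/(8n)}$. The hypotheses give $m^{-1/4}\le\epsilon\le1/4$. For $k\in[m]$, define $\pi_k(a\mid s)=1/2+\epsilon as_k$ and $F_k=\one\{a=s_k\}$. Under $F_k$, expert $k$ has value $1/2+\epsilon$, and the learner has value $(1+w_k)/2$, where
\[
w_k=\E\Big[s_k\sum_aa\,\hat\pi(a\mid s)\Big].
\]
Bessel's inequality gives $\sum_kw_k^2\le1$.

Let $\Ed_0$ refer to demonstrations with uniformly random actions, and let $\ell_k$ be the likelihood ratio of the sample under expert $k$ to this law. Then $\Ed_0\ell_k^2=(1+4\epsilon^2)^n\le\sqrt m$. By Cauchy--Schwarz,
\[
\frac1m\sum_k\Ed_kw_k=\frac1m\Ed_0\sum_k\ell_kw_k\le m^{-1/4}\le\epsilon .
\]
So for some $k$ the expected regret is at least $\epsilon/2=\sqrt{\log m/(32n)}$. \qed

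\end{document}
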